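\documentclass[12pt]{amsart}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{asm*}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\tr}{tr}

\title[Random Scaling without Stationarity]{Random Scaling without Stationarity: Worst-Case Size of Scalar Tests under Deterministic Time-Varying Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random scaling attaches a confidence interval to a stochastic approximation estimator, such as stochastic GMM (SGMM), without estimating its variance. Its critical values presume that variance accumulates at a constant rate along the data stream. We bound the rejection probability of the limiting scalar $t$-statistic over all deterministic variance profiles, however rough or concentrated. The bounds are explicit integrals, maximized over one parameter. Evaluated numerically, they show that the worst-case size of the usual 5\% test lies between 8.9\% and 9.9\%, and that after centering the partial sums the smallest valid 5\% critical value lies between 8.89 and 8.91. As the nominal level tends to zero, the ratio of worst-case to nominal size converges to $e^{5/6}/2$ for the usual statistic and to one for the centered statistic. The bounds apply to SGMM in linear instrumental variable models with independent, non-identically distributed data, under moment, stability and first-stage variation conditions. Under the same conditions, plug-in intervals can have coverage arbitrarily close to zero.
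\end{abstract}

\section{Introduction}

Online estimators are built for data that keep arriving, and such data rarely keep the same distribution. Volatility changes, the sampled population shifts, and instruments gain or lose strength, even when the structural parameter stays fixed. The distribution theory of online GMM has so far excluded these features. Chen, Lee, Liao, Seo, Shin and Song (2023), who introduced SGMM, assume random sampling, as does the nonlinear method of Chen et al.\ (2026). Leung et al.\ (2025) and Nguyen (2026) allow serial dependence but keep stationarity.

A leading inference method in this literature is random scaling (Lee, Liao, Seo and Shin, 2022). It divides the estimation error by a functional of the partial sums of the iterates. The idea comes from time series, where it is known as fixed-$b$ or self-normalized inference (Kiefer, Vogelsang and Bunzel, 2000; Lobato, 2001; Shao, 2010). The resulting statistic is pivotal because an unknown \emph{constant} variance cancels. When the variance changes over time, the limit law depends on the entire variance profile (Rho and Shao, 2015; Casini, 2024). Existing remedies replace the procedure, for example by a wild bootstrap (Rho and Shao, 2015; Demetrescu, Hanck and Kruse-Becher, 2022) or by a rearrangement of the sample (Heinrichs and Dette, 2021). We know of no earlier bound on how wrong random scaling itself can be.

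This paper gives such a bound for a scalar hypothesis. The supremum is taken over every deterministic profile, including breaks, trends and bursts of any magnitude. There are three main results.

First, consider the variant in which the partial sums are centered at their own average. Theorem~\ref{thm:centered} bounds its rejection probability by the supremum over real $k$ of an explicit integral. For integer $k$, that integral is the exact rejection probability when all variance arrives in $k$ equal and equally spaced bursts. The only slack is therefore the difference between a maximum over real numbers and a maximum over integers. Numerically, the valid critical values are determined to within $0.02$ at the 10\%, 5\% and 1\% levels.

Second, Theorem~\ref{thm:usual} treats the statistic in current use, for critical values of at least $\sqrt{27}$. At the usual 5\% critical value, the bound evaluates to less than $0.099$. A nominal 95\% interval thus keeps limiting coverage above 90\% under every profile. Theorem~\ref{thm:tail} finds the exact worst-case inflation of both tests as the level tends to zero.

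Third, Theorem~\ref{thm:sgmm} and Corollary~\ref{cor:cover} carry the bounds over to SGMM on an independent but heterogeneous stream, under (A1)--(A5) below. The plug-in interval has no comparable guarantee (Remark~\ref{rem:plugin}).

The closest earlier result is that of Bakirov and Sz\'ekely (2006). They showed that for Student's statistic with independent normal observations of unequal variances, the worst case makes the nonzero variances equal. Their theorem underlies the grouped $t$-test of Ibragimov and M\"uller (2010), which requires the user to choose groups. Its proof uses the symmetry of Student's statistic under permutations. Random scaling has no such symmetry: the dates at which variance arrives matter, and they range over a continuum. We instead bound the determinant of a one-dimensional Schr\"odinger operator, using the substitution behind the Ermakov--Pinney equation (Pinney, 1950) and then cutting closed loops out of a minimizer. Cut-and-paste arguments are familiar from periodicity proofs in the calculus of variations (Leizarowitz and Mizel, 1989; M\"uller, 1993).

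Section~\ref{sec:sgmm} describes SGMM on a heterogeneous stream. Section~\ref{sec:size} states the size bounds, and Section~\ref{sec:inf} applies them to inference. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:ext} lists open questions. Proofs are collected in the Appendix.

\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean and operator norms and $\mathbb W$ for a standard Wiener process. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\sim b$ means $a/b\to1$. A prime denotes the transpose of a matrix or the derivative of a function.

\section{Stochastic GMM on a Heterogeneous Stream}\label{sec:sgmm}

\subsection{Model}
The observations $(x_i,z_i,y_i)$, $i\ge1$, satisfy
\begin{equation}\label{model}
y_i=x_i'\beta_*+\varepsilon_i,\qquad \E[z_i\varepsilon_i]=0,
\end{equation}
and their distribution may depend on $i$. Put $g_i(\beta)=z_i(x_i'\beta-y_i)$, $G_i=z_ix_i'$ and $\Omega_i=\E[g_i(\beta_*)g_i(\beta_*)']$.

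\subsection{Algorithm and Random Scaling}
Fix $n_0\ge1$ and starting values $\beta_0$, $\Phi_0$ and a positive definite $W_0$. With $\bar\beta_i=i^{-1}\sum_{j\le i}\beta_j$, the algorithm of Chen et al.\ (2023) is
\begin{gather*}
\beta_i=\beta_{i-1}-\gamma_iK_{i-1}g_i(\beta_{i-1}),\qquad K_i=(\Phi_i'W_i\Phi_i)^\dagger\Phi_i'W_i,\\
\Phi_i=\frac{n_0\Phi_0+\sum_{j\le i}G_j}{n_0+i},\qquad
W_i^{-1}=\frac{n_0W_0^{-1}+\sum_{j\le i}R_j}{n_0+i}.
\end{gather*}
Here $\dagger$ is the generalized inverse, $R_j=z_jz_j'$ for $j\le n_1$, and $R_j=g_j(\bar\beta_{n_1})g_j(\bar\beta_{n_1})'$ for $j>n_1$. Taking $n_1=n$ gives their stochastic 2SLS estimator.

The target is $q'\beta_*$ for a fixed vector $q\ne0$. Let $S_s=\sum_{i\le s}q'(\beta_i-\bar\beta_n)$ and $\bar S=n^{-1}\sum_{s\le n}S_s$. Define
\[
\widehat V_n=\frac1{n^2}\sum_{s=1}^nS_s^2,\qquad
\widehat V_n^\circ=\frac1{n^2}\sum_{s=1}^n(S_s-\bar S)^2 .
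\]
The usual random scaling statistic is $T_n=\sqrt n\,q'(\bar\beta_n-\beta_*)/\widehat V_n^{1/2}$. The centered statistic $T_n^\circ$ uses $\widehat V_n^\circ$ instead.

\begin{remark}[Cost of centering]
We have $\widehat V_n^\circ=\widehat V_n-\bar S^2/n$ and $\bar S=n^{-1}\sum_{s\le n}s\,q'\bar\beta_s-\frac{n+1}2q'\bar\beta_n$. Centering therefore needs one more running sum. The same centering appears in the goodness-of-fit statistic of Watson (1961) and the rescaled variance statistic of Giraitis et al.\ (2003).
\end{remark}

\subsection{Asymptotic Properties}
Let $\bar\Phi_i=i^{-1}\sum_{j\le i}\E G_j$. Let $\bar W_i^{-1}=i^{-1}\sum_{j\le i}\bar R_j$, where $\bar R_j=\E z_jz_j'$ for $j\le n_1$ and $\bar R_j=\Omega_j$ afterwards. Form $\bar K_i$ from $(\bar\Phi_i,\bar W_i)$ as above, and put $\bar A_i=\bar K_{i-1}\E G_i$ for $i\ge2$.

\begin{asm*}
\begin{enumerate}[({A}1)]
\item The observations form one independent sequence satisfying \eqref{model}.
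\item $\sup_i\E[\|z_i\|^4+\|G_i\|^4+\|g_i(\beta_*)\|^4]<\infty$.
\item For some $\delta>0$ and all $i$ and $n$, the smallest eigenvalues of $\E z_iz_i'$, $\Omega_i$, $\bar\Phi_i'\bar\Phi_i$ and $\bar A_i+\bar A_i'$ are at least $\delta$.
\item $\gamma_i=\gamma_0i^{-a}$ with $\gamma_0>0$ and $a\in(1/2,1)$. Also $n_1\le n$ and $n_1\to\infty$.
\item $\sum_{i\le n}\|\E G_{i+1}-\E G_i\|=o(n^{(1-a)/2})$.
\end{enumerate}
\end{asm*}

The matrices $\Omega_i$ may change arbitrarily within their bounds. The condition on $\bar A_i$ makes the recursion stable. It holds, for example, when $\E G_i=\pi_iG$ with $G$ of full column rank and positive scalars $\pi_i$ bounded away from zero and infinity. Condition (A5) permits infinitely many breaks in the first stage.

A \emph{variance profile} is a finite nonzero Borel measure $\mu$ on $[0,1]$. Put
\[
X(r)=\mathbb W(\mu[0,r]),\qquad Y(r)=X(r)-rX(1),\qquad Y^\circ(r)=Y(r)-\int_0^1Y,
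\]
and define
\[
T_\mu=\frac{X(1)}{(\int_0^1Y^2)^{1/2}},\qquad
p_\mu(c)=\P\Big(X(1)^2>c^2\int_0^1Y^2\Big).
\]
Define $T_\mu^\circ$ and $p_\mu^\circ(c)$ in the same way from $Y^\circ$. The stationary case is Lebesgue measure, for which we write $p_0$ and $p_0^\circ$.

\begin{thm}\label{thm:sgmm}
Under (A1)--(A5), every subsequence has a further subsequence along which $(T_n,T_n^\circ)$ converges in distribution to $(T_\mu,T_\mu^\circ)$, for some profile $\mu$ whose density is bounded away from zero and infinity.
\end{thm}

The profile is unknown and may differ between subsequences. We therefore need bounds that hold for all $\mu$ at once.

\section{Worst-Case Size}\label{sec:size}

\subsection{Intuition Behind the Bounds}
For $|T_\mu|$ to be large, the path $X$ must stay close to a straight line. A single burst of variance produces a step, and a step is far from a line: in that case $|T_\mu|\le\sqrt{12}$ surely. With $k$ bursts, $|T_\mu|\le k\sqrt{12}$. A large statistic thus needs several bursts, and their random sizes must happen to line up. Adding bursts makes a line easier to approximate but requires more coincidences. The parameter $k$ below indexes this trade-off.

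\subsection{Centered Random Scaling}
For $c>\sqrt{12}$ and real $k>c/\sqrt{12}$, define $\tau=\tau(v)>0$ by
\begin{equation}\label{tau}
\sinh\tau=\frac{c\cosh v}{\sqrt{4k^2-c^2/3}},\qquad v\ge0,
\end{equation}
and set
\[
P^\circ(c,k)=\frac2\pi\int_0^\infty\frac{k\sinh\tau}{\sinh k\tau}\,\frac{dv}{\cosh v},\qquad
\bar P^\circ(c)=\sup_{k>c/\sqrt{12}}P^\circ(c,k).
\]

\begin{thm}\label{thm:centered}
Let $c>\sqrt{12}$. Every variance profile satisfies $p_\mu^\circ(c)\le\bar P^\circ(c)$. If $k>c/\sqrt{12}$ is an integer and $\mu$ has equal atoms at $(i-\frac12)/k$, $i=1,\dots,k$, then $p_\mu^\circ(c)=P^\circ(c,k)$.
\end{thm}

For $c<\sqrt{12}$ the worst-case size is one, since a single atom gives $|T^\circ_\mu|=\sqrt{12}$.

\subsection{The Usual Statistic}
Since $|T_\mu|\le|T_\mu^\circ|$, the bound $\bar P^\circ$ also applies to $p_\mu$. A sharper bound accounts for the two ends of the sample. For $\tau>0$ let
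\begin{equation}\label{b}
\begin{gathered}
\Lambda=\tau\coth\tau,\qquad H=(\Lambda-1)\coth^2\tau,\\
b(\tau)=\max_{x\ge1}\Big\{\frac32\Lambda x-\frac12Hx^3-\log x\Big\}-\frac12 .
\end{gathered}
\end{equation}
With $\tau$ as in \eqref{tau}, set
\[
P(c,k)=\frac2\pi\int_0^\infty\sqrt{k\tanh\tau}\;e^{-k\tau+b(\tau)}\,\frac{dv}{\cosh v},\qquad
\bar P(c)=\sup_{k>c/\sqrt{12}}P(c,k).
\]

\begin{thm}\label{thm:usual}
Let $c\ge\sqrt{27}$. Every variance profile satisfies $p_\mu(c)\le\bar P(c)$.
\end{thm}

This range includes the standard two-sided 10\% and 5\% critical values, $5.323$ and $6.747$ (Abadir and Paruolo, 1997).

\subsection{Asymptotic Sharpness}

\begin{thm}\label{thm:tail}
As $c\to\infty$,
\[
\sup_\mu p^\circ_\mu(c)\sim\bar P^\circ(c)\sim p_0^\circ(c),\qquad
\sup_\mu p_\mu(c)\sim\bar P(c)\sim\frac{e^{5/6}}2\,p_0(c).
\]
\end{thm}

At small levels, stationarity is thus asymptotically least favorable for the centered test. For the usual test, the worst profile inflates the size by a factor that tends to $e^{5/6}/2\approx1.15$.

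\begin{remark}[Other normalizers]
Not every fixed-smoothing statistic has a bounded inflation factor. Consider the cosine statistic recommended by Lazarus et al.\ (2018), which normalizes by the mean square of $C_j=\sqrt2\int\cos(\pi jr)\,dX(r)$, $1\le j\le2k-1$, with $k\ge2$. Under stationarity its law is $t_{2k-1}$. Under the $k$ atoms of Theorem~\ref{thm:centered}, the variables $X(1),C_1,\dots,C_{k-1}$ are independent with a common normal law, while $C_k=0$ and $C_{2k-j}=-C_j$. The statistic is then a multiple of a $t_{k-1}$ variable, so the ratio of true to nominal size diverges as the level tends to zero.
\end{remark}

\section{Inference}\label{sec:inf}

\begin{cor}\label{cor:cover}
Under (A1)--(A5),
\begin{align*}
\liminf_{n\to\infty}\P\Big(|q'(\bar\beta_n-\beta_*)|\le c\sqrt{\widehat V_n^\circ/n}\Big)&\ge1-\bar P^\circ(c)\quad\text{for }c>\sqrt{12},\\
\liminf_{n\to\infty}\P\Big(|q'(\bar\beta_n-\beta_*)|\le c\sqrt{\widehat V_n/n}\Big)&\ge1-\bar P(c)\quad\text{for }c\ge\sqrt{27}.
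\end{align*}
\end{cor}

The right-hand sides do not involve any of the constants in the assumptions.

\begin{remark}[Plug-in intervals]\label{rem:plugin}
Let the $z_i$ be random signs and the $\varepsilon_i$ standard normal, all independent, and let $x_i=\pi_iz_i+\varepsilon_i$. Take a positive step function $\pi$ on $[0,1]$, and put $\pi_1=1$ and $\pi_i=\pi(i/j!)$ for $(j-1)!<i\le j!$. With tuning as in (A4), all the assumptions hold. By \eqref{linear} in the Appendix, along $n=j!$ the limiting profile is $\pi(r)^{-2}dr$, and the limiting variance of $\sqrt n(\bar\beta_n-\beta_*)$ is $\int\pi^{-2}$. The plug-in estimate $(\Phi_n'W_n\Phi_n)^{-1}$ converges to $(\int\pi)^{-2}$ instead. If $\pi$ equals $1$ on one half of the interval and $\epsilon$ on the other, the first quantity exceeds $1/(2\epsilon^2)$ and the second is below $4$. Plug-in coverage can therefore be arbitrarily close to zero.

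Profiles of the form $\pi^{-2}dr$ are weakly dense among all profiles. By the semicontinuity noted at the start of the Appendix, the worst case over such streams is the same as the worst case over all $\mu$.
\end{remark}

\begin{remark}[Finite samples]
Replace the iterates $q'\beta_i$ by independent $N(q'\beta_*,\sigma_i^2)$ observations, and let $\mu$ have atoms $\sigma_i^2$ at $(i-\frac12)/n$. Direct integration gives $T_\mu^{-2}=T_n^{-2}+(12n^2)^{-1}$ in distribution, and likewise for the centered statistics. Theorems~\ref{thm:centered} and~\ref{thm:usual}, applied at $(c^{-2}+(12n^2)^{-1})^{-1/2}$, are then finite-sample bounds. By conditioning, they also cover random scales that are independent of the normal errors.
\end{remark}

\section{Numerical Evaluation}\label{sec:num}

The decimals in this paper come from quadrature of the formulas above and a one-dimensional search over $k$. They have not been certified by interval arithmetic, and no theorem depends on them.

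\begin{table}[h]
\caption{Two-sided critical values for centered random scaling}\label{tab}
\begin{tabular}{lccc}
\toprule
Level & Stationary value & Too small (number of atoms) & Valid for every profile\\
\midrule
10\% & 6.68 & 7.46 (3) & 7.47\\
5\% & 8.29 & 8.89 (4) & 8.91\\
1\% & 11.89 & 12.27 (6) & 12.28\\
\bottomrule
\end{tabular}
\end{table}

The last two columns of Table~\ref{tab} come from the two parts of Theorem~\ref{thm:centered}. They bracket the smallest valid critical value.

For the usual statistic, $\bar P(6.747)\approx0.0987$, attained near $k=2.4$. The profile with masses $(0.35,0.30,0.35)$ at $(0.2,0.5,0.8)$ has $p_\mu(6.747)\approx0.0894$, by formula \eqref{craig} below. The worst-case size of the usual 5\% test lies between these two numbers.

Under stationarity with unit variance, $\E(\int Y^2)^{1/2}\approx0.3782$ and $\E(\int Y^{\circ2})^{1/2}\approx0.2765$. In the limit experiment, the usual 95\% interval therefore has expected half-length $2.55$. The centered interval with critical value $8.91$ has expected half-length $2.46$. At this level, a user of random scaling can gain validity under every profile and a slightly shorter interval at the same time.

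\section{Extensions}\label{sec:ext}

Three questions remain open. First, we conjecture that $\sup_\mu p^\circ_\mu(c)$ equals the supremum of $P^\circ(c,k)$ over integers. Theorem~\ref{thm:centered} proves this only when the real supremum is attained at an integer. Second, our bounds concern one restriction. Several restrictions can be handled by Bonferroni's inequality, but the joint Wald statistic is not covered. Third, we do not cover a limiting variance process that reacts to the estimation errors themselves.

\appendix
\section{Appendix}

\subsection{Proofs}
We use two general facts. First, if $\mu_j\to\mu$ weakly, then the paths $\mathbb W(\mu_j[0,r])$ converge boundedly for almost every $r$ and at $r=1$. By Fatou's lemma, $p_\mu(c)\le\liminf_jp_{\mu_j}(c)$, and likewise for $p^\circ$. It is therefore enough to prove upper bounds for profiles made of finitely many atoms in $(0,1)$.

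Second, if $Z$ is standard normal and independent of $\Xi\ge0$, then
\begin{equation}\label{craig}
\P(Z^2>\Xi)=\frac2\pi\int_0^\infty\E\exp\Big(-\frac12\Xi\cosh^2v\Big)\frac{dv}{\cosh v}.
\end{equation}
This is the polar formula for the normal tail (Craig, 1991), after substituting $\sin\theta=1/\cosh v$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sgmm}}]
Write $\theta_i=\beta_i-\beta_*$, $g_i^*=g_i(\beta_*)$ and $A_i=K_{i-1}\E G_i$.

\noindent\textbf{\textit{Part 1.}} Localization.
By (A2)--(A3), the map $(\Phi,W^{-1})\mapsto K$ is bounded and Lipschitz on a fixed compact neighborhood of the points $(\bar\Phi_i,\bar W_i^{-1})$. Fix a small $\epsilon>0$ and large $i_0$ and $N$, and take $n$ so large that $n_1>i_0$. Let $\sigma$ be the first $i\ge i_0$ at which one of the following occurs:
\begin{itemize}
\item $\|\Phi_i-\bar\Phi_i\|+\|W_i^{-1}-\bar W_i^{-1}\|>\epsilon$;
\item $i=i_0$ and $\|\theta_i\|>N$;
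\item $i=n_1$ and $\|\bar\beta_{n_1}-\beta_*\|>1$.
\end{itemize}
For $i>i_0$, on the predictable event $\{\sigma\ge i\}$, we have $\|K_{i-1}-\bar K_{i-1}\|\lesssim\epsilon$ and $A_i+A_i'\succeq(\delta/2)I$. Expanding the square shows that $d_i=\E[\|\theta_i\|^21\{\sigma>i\}]$ satisfies
\[
d_i\le(1-\delta\gamma_i/2+C\gamma_i^2)d_{i-1}+C\gamma_i^2 .
\]
Since $\gamma_{i-1}/\gamma_i=1+o(\gamma_i)$, induction gives $d_i\le C'\gamma_i$, with $C'$ independent of $n$.

By Kolmogorov's strong law, $\limsup_n\P(\sigma<n_1)$ is arbitrarily small once $i_0$ and then $N$ are large. The bound on $d_i$, together with one further update, then gives $\bar\beta_{n_1}\to\beta_*$ in probability. Hence replacing $R_j$ by $g_j^*g_j^{*\prime}$ for $j>n_1$ changes $W_i^{-1}$ by $o_P(1)$, uniformly in $i$. Another use of the strong law shows that $\limsup_n\P(\sigma\le n)$ is arbitrarily small as well.

\noindent\textbf{\textit{Part 2.}} Linearization.
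For $i_0<i\le\sigma$, put $C_i=\gamma_i^{-1}A_i^{-1}$. The recursion reads
\[
\theta_{i-1}=-A_i^{-1}K_{i-1}g_i^*-A_i^{-1}K_{i-1}(G_i-\E G_i)\theta_{i-1}+C_i(\theta_{i-1}-\theta_i).
\]
Sum over $i_0<i\le s$, where $s\le n$, and let $\xi_i=-\bar A_i^{-1}\bar K_{i-1}g_i^*$. Stopped at $\sigma$, the first sum differs from $\sum\xi_i$ by a martingale with second moment at most $C\epsilon^2n$, where $C$ does not depend on $i_0$ or $N$. The second stopped sum is a martingale with second moment $O(\sum_{i\le n}\gamma_i)=o(n)$. The third sum equals
\[
C_{i_0+1}\theta_{i_0}-C_s\theta_s+\sum_{i_0<i<s}(C_{i+1}-C_i)\theta_i .
\]
On $\{\sigma>n\}$, the boundary terms have second moment $O(n^a)$, and
\[
\|C_{i+1}-C_i\|\lesssim i^{a-1}\big(1+\|z_i\|^2+\|G_i\|^2+\|g_i^*\|^2\big)+i^a\|\E G_{i+1}-\E G_i\| .
\]
By Cauchy--Schwarz, (A2) and (A5), the expectation of $\sum_{i_0<i<n}\|C_{i+1}-C_i\|\|\theta_i\|$ on this event is $o(\sqrt n)$. Since $\epsilon$ is arbitrary, $D_s=\sum_{i\le s}\theta_i-\sum_{2\le i\le s}\xi_i$ satisfies
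\begin{equation}\label{linear}
\frac1n\|D_n\|^2+\frac1{n^2}\sum_{s\le n}\|D_s\|^2=o_P(1).
\end{equation}

\noindent\textbf{\textit{Part 3.}} Limits.
The $q'\xi_i$ are independent and centered, with bounded fourth moments. Their variances are bounded away from zero because $\bar K_i\bar\Phi_i=I$. By Arzel\`a--Ascoli, along a further subsequence the function $r\mapsto n^{-1}\sum_{i\le nr}\operatorname{var}(q'\xi_i)$ converges uniformly to $\mu[0,r]$, with $\mu$ as stated. The invariance principle for independent arrays gives $n^{-1/2}\sum_{i\le nr}q'\xi_i\Rightarrow X(r)$. The limiting denominators are positive almost surely. Now \eqref{linear} and the continuous mapping theorem finish the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:centered} and~\ref{thm:usual}}]
We use the notation and lemmas of Section~\ref{sec:aux}. Let $\mu$ consist of finitely many atoms in $(0,1)$ and have positive rejection probability. Take $\nu$, $\kappa$ and $\eta$ from Lemma~\ref{lem:reduce}, so that $\kappa+\eta=1$. Define $k>c/\sqrt{12}$ by $\eta=c^2/(12k^2)$.

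For $\lambda=\cosh^2v$, apply Lemma~\ref{lem:det} to the pair $(\lambda\mu,\nu)$, whose parameters are $(\kappa/\lambda,\eta)$. Then $\sinh^2\tau=3\eta\lambda/\kappa$ agrees with \eqref{tau}, and
\begin{equation}\label{dict}
cF(\kappa/\lambda,\eta)=2k\tau,\qquad \frac c2\sqrt{\frac\lambda\kappa}=k\sinh\tau,\qquad
\ell=2\sqrt{\frac\kappa\lambda+3\eta}=\frac{c}{k\tanh\tau}.
\end{equation}
On the circle, $\Theta(\lambda\mu)\ge2k\tau$. Lemma~\ref{lem:reduce} then gives $p_\mu^\circ(c)\le P^\circ(c,k)$.

On the interval, $\ell\le\sqrt{12}$, so $c\ge\sqrt{27}$ implies $c\ge3\ell/2$. Hence
\[
\frac{\kappa\,\Delta(\lambda\mu)}{c\lambda}\ge\frac{e^{2k\tau-2b(\tau)}}{k\tanh\tau},
\]
and Lemma~\ref{lem:reduce} gives $p_\mu(c)\le P(c,k)$.

Finally, take $k>c/\sqrt{12}$ equal and equally spaced atoms on the circle. The rejection probability is positive, because equal increments give $|T_\mu^\circ|=k\sqrt{12}>c$. Lemma~\ref{lem:reduce} holds with equality and $\eta=c^2/(12k^2)$. The matrix $M(\lambda\mu)$ is the $k$th power of a one-atom matrix, so $\Theta(\lambda\mu)=2k\tau$ by \eqref{oneatom}.
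\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tail}}]
\phantom{}\\
\noindent\textbf{\textit{Part 1.}} Stationary tails.
The covariance eigenvalues of the Brownian bridge are $(\pi j)^{-2}$. Those of the centered bridge are $(2\pi j)^{-2}$, each twice. Formula \eqref{craig} and Laplace's method give
\begin{align*}
p_0(c)&=\frac2\pi\int_0^\infty\sqrt{\frac{c\cosh v}{\sinh(c\cosh v)}}\,\frac{dv}{\cosh v}\sim\sqrt{\frac8\pi}\,e^{-c/2},\\
p_0^\circ(c)&=\frac c\pi\int_0^\infty\frac{dv}{\sinh(\frac c2\cosh v)}\sim2\sqrt{\frac c\pi}\,e^{-c/2}.
\end{align*}

\noindent\textbf{\textit{Part 2.}} Upper bounds.
For $x\ge1$ we have $\frac32x-\frac16x^3-\log x\le\frac43$. Together with \eqref{series} and $\Lambda\le1+\tau$, this gives
\[
b(\tau)\le\tfrac56+(\Lambda-1)\max_{x\ge1}\big(\tfrac32x-\tfrac14x^3\big)\le\tfrac56+2\tau .
\]
Put $\eta=c^2/(12k^2)\in(0,1)$. Since $(1+x)^{-1/2}\ge1-x/2+x^2/8$ on $(-1,2]$,
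\[
F(1-\eta,\eta)=\int_0^1\big(1+\eta(3t^2-1)\big)^{-1/2}dt\ge1+\frac{\eta^2}{10}.
\]
By \eqref{dict}, $2k\tau\ge c$ and $k\tanh\tau\le\frac c2\cosh v$. With $I=\int_0^\infty e^{-(k-2)\tau}dv$, it follows that
\[
P^\circ(c,k)\le\frac2\pi\,\frac{c\,I}{1-e^{-c}},\qquad P(c,k)\le\frac2\pi\,e^{5/6}\sqrt{\frac c2}\;I .
\]
For $c\ge8$,
\begin{gather*}
(k-2)\tau(0)=\Big(\frac c2-\sqrt{12\eta}\Big)F(1-\eta,\eta)\ge\frac c2+\frac{c\eta^2}{20}-4\sqrt\eta,\\
(k-2)\frac{d\tau}{d\log\cosh v}=(k-2)\tanh\tau\ge\frac{c-7}{2\sqrt{1+2\eta}} .
\end{gather*}
Now $\int_0^\infty(\cosh v)^{-N}dv\sim\sqrt{\pi/(2N)}$ as $N\to\infty$, and
\[
\sup_{0<\eta<1}(1+2\eta)^{1/4}\exp\big(4\sqrt\eta-c\eta^2/20\big)\to1 .
\]
Thus $I\le(1+o(1))\sqrt{\pi/c}\,e^{-c/2}$ uniformly in $k$. This proves $\bar P^\circ\le(1+o(1))p_0^\circ$ and $\bar P\le(e^{5/6}/2+o(1))p_0$.

\noindent\textbf{\textit{Part 3.}} Lower bounds.
For the centered statistic, use Lebesgue measure. For the usual statistic, let $\mu$ be Lebesgue measure on $[1/c,1-1/c]$ plus an atom of mass $1/c$ at each end of that interval. Rejection then means
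\[
\kappa Z^2>c^2\int_{1/c}^{1-1/c}\mathbb B^2,\qquad \kappa=1-\frac2{3c},
\]
where $\mathbb B$ is a Brownian bridge independent of $Z$.

For bounded $h\ge0$, we have $\E\exp(-\frac12\int h\mathbb B^2)=y(1)^{-1/2}$, where $y''=hy$, $y(0)=0$ and $y'(0)=1$ (Gelfand and Yaglom, 1960). In \eqref{craig} we need $h=c^2w^21_{[1/c,1-1/c]}$ with $w=\kappa^{-1/2}\cosh v$. This gives
\[
c\,y(1)=2\cosh((c-2)w)+(w+w^{-1})\sinh((c-2)w).
\]
At $v=t/\sqrt c$, the right side is asymptotic to $2\exp(c-\frac53+\frac{t^2}2)$. Fatou's lemma yields $p_\mu(c)\ge(1+o(1))e^{5/6}\sqrt{2/\pi}\,e^{-c/2}$, as required.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:cover}}]
For the profiles in Theorem~\ref{thm:sgmm}, $X(1)^2-c^2\int Y^2$ is a nonzero Gaussian quadratic form, so its law has no atom. The same holds with $Y^\circ$. Every subsequential limit of the rejection probability is therefore some $p_\mu(c)$ or $p^\circ_\mu(c)$. Apply Theorems~\ref{thm:centered} and~\ref{thm:usual}.
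\end{proof}

\subsection{Auxiliary Lemmas}\label{sec:aux}
Stretch time to $[0,c]$, so that $\mu$ has masses $\mu_i>0$ at $0<s_1<\dots<s_m<c$. We treat $T_\mu$ on the \emph{interval} $[0,c]$, and $T_\mu^\circ$ on the \emph{circle} obtained by joining its ends. For $w\in\mathbb R^m$ put
\[
\bar w=\frac1c\sum_iw_i,\qquad u_w(s)=\sum_{s_i\le s}w_i-\bar ws .
\]
On the circle, subtract from $u_w$ its average. For a vector $\nu$ with positive entries and $\bar\nu=1$, the \emph{parameters} of $(\mu,\nu)$ are
\[
\kappa=\frac1c\sum_i\frac{\nu_i^2}{\mu_i}>0,\qquad \eta=\frac1c\int_0^cu_\nu^2>0 .
\]

A solution of $y''=y\mu$ is a continuous, piecewise linear function whose slope jumps by $\mu_iy(s_i)$ at $s_i$. Let $M(\mu)$ be the matrix that sends $(y(0),y'(0))$ to $(y(c),y'(c))$. It has positive entries and determinant one. Define $\Delta(\mu)=M(\mu)_{21}$, and define $\Theta(\mu)>0$ by $\tr M(\mu)=2\cosh\Theta(\mu)$.

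\begin{lem}\label{lem:reduce}
Suppose that the rejection probability is positive. After $\mu$ is multiplied by a constant, there is a $\nu$ as above with $\kappa+\eta=1$ such that, with $\lambda=\cosh^2v$,
\begin{align*}
p_\mu^\circ(c)&\le\frac2\pi\int_0^\infty\frac{c\sqrt{\lambda/\kappa}}{2\sinh(\Theta(\lambda\mu)/2)}\,\frac{dv}{\cosh v}&&\text{on the circle},\\
p_\mu(c)&\le\frac2\pi\int_0^\infty\sqrt{\frac{c\lambda}{\kappa\,\Delta(\lambda\mu)}}\,\frac{dv}{\cosh v}&&\text{on the interval}.
\end{align*}
For equal and equally spaced masses on the circle, $\nu_i=c/m$ and equality holds.
\end{lem}

\begin{proof}
Let $w$ be the vector of increments of $X$. It is standard normal for the inner product $\langle w,\tilde w\rangle=\sum w_i\tilde w_i/\mu_i$. Rejection means
\[
Q(w):=c\bar w^2-\int_0^cu_w^2>0 .
\]
The form $Q$ is negative definite on the hyperplane $\bar w=0$. It therefore has exactly one positive eigenvalue. Scale $\mu$ so that this eigenvalue is one, which does not change the rejection probability. Let $\nu$ be the eigenvector with $\bar\nu=1$, and let $-\omega_j\le0$ be the other eigenvalues. The identity $Q(\nu)=\langle\nu,\nu\rangle$ says that $\kappa+\eta=1$.

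To see that $\nu$ is positive, define $f$ by $f'=u_\nu$ and $\int_0^cf=c$. Integration by parts gives $Q(\nu,w)=\sum w_if(s_i)$, so $\nu_i=\mu_if(s_i)$. The function $f$ is strictly concave between atoms, and on the interval its derivative vanishes at both ends. Its minimum is therefore at an atom where $f'$ jumps upward. There $\nu_i>0$, so $\min f>0$ and every $\nu_i$ is positive.

By \eqref{craig}, the rejection probability equals $\frac2\pi\int_0^\infty\Pi(\lambda)^{-1/2}dv/\cosh v$, where $\Pi(\lambda)=\prod_j(1+\lambda\omega_j)$. Let $B(\lambda)$ be the determinant of the form $I-\lambda Q$ restricted to $\bar w=0$. The unit normal of this hyperplane is $\mu/\sqrt{|\mu|}$, where $|\mu|=\sum\mu_i$. Denote its coordinates in the eigenbasis by $\zeta_0,\zeta_1,\dots$, so that $\zeta_0^2=c/(\kappa|\mu|)$. For $\lambda\ge1$, Cramer's rule gives
\begin{equation}\label{cramer}
B(\lambda)=\Pi(\lambda)\Big(\zeta_0^2-(\lambda-1)\sum_{j\ge1}\frac{\zeta_j^2}{1+\lambda\omega_j}\Big)\le\frac{c\,\Pi(\lambda)}{\kappa|\mu|}.
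\end{equation}
Equality holds if $\nu$ is proportional to $\mu$. By symmetry, this is so for equal and equally spaced masses on the circle.

It remains to compute $B$. Let $\mathcal L$ be the Laplacian of the cycle or path through the atoms, with edge weights equal to the reciprocal gap lengths. Let $D=\operatorname{diag}(\mu_i)$. If $\bar w=0$, then $u_w$ is the derivative of the piecewise linear function $\phi$ with $\mathcal L\phi=-w$. Thus $-Q(w)=w'\mathcal L^\dagger w$. The eigenvalues of this form on the hyperplane are the reciprocals of the nonzero eigenvalues of $D^{-1}\mathcal L$. Hence $\lambda B(\lambda)$ is a constant multiple of $\det(\mathcal L+\lambda D)$.

Expand that determinant in principal minors. By the matrix-forest theorem, it is proportional to
\[
\sum_{\emptyset\ne S\subset\{1,\dots,m\}}h(S)\prod_{i\in S}\lambda\mu_i ,
\]
where $h(S)$ is the product of the distances between consecutive atoms of $S$, taken cyclically on the circle. Multiplying out $M(\lambda\mu)$ shows that this sum equals $\tr M(\lambda\mu)-2$ on the circle and $\Delta(\lambda\mu)$ on the interval. Its linear coefficient is $c|\mu|$ or $|\mu|$, respectively. Since $B(0)=1$,
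\[
B(\lambda)=\frac{4\sinh^2(\Theta(\lambda\mu)/2)}{c\lambda|\mu|}\qquad\text{or}\qquad B(\lambda)=\frac{\Delta(\lambda\mu)}{\lambda|\mu|}.
\]
Insert these in \eqref{cramer}.
\end{proof}

For a positive function $\rho\in H^1$, define
\[
\mathcal E_\mu(\rho)=\int\Big(\rho'^2+\frac1{4\rho^2}\Big)ds+\sum_i\mu_i\rho(s_i)^2 .
\]

\begin{lem}\label{lem:erm}
On a circle of any length, $\Theta(\mu)=\min_\rho\mathcal E_\mu(\rho)$. On the interval, some $\rho$ satisfies $1+\log\Delta(\mu)=\mathcal E_\mu(\rho)-\log\rho(0)-\log\rho(c)$.
\end{lem}

\begin{proof}
Let $y$ be a positive solution of $y''=y\mu$, and let $p=y'/y$. Then $d\mu=dp+p^2ds$. Integrating by parts and completing the square gives
\[
\mathcal E_\mu(\rho)=\Big[p\rho^2+\log\frac y\rho\Big]_0^c+\int_0^c\Big(p\rho-\rho'-\frac1{2\rho}\Big)^2ds .
\]
On the circle, the Perron eigenvector of $M(\mu)$ gives a positive solution with $y(s+c)=e^{\Theta}y(s)$. The bracket then equals $\Theta$ for every periodic $\rho$. The square vanishes for the periodic function $\rho(s)^2=y(s)^2\int_s^\infty y^{-2}$.

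On the interval, take solutions $y$ and $\tilde y$ with value $1$ and slope $0$ at $0$ and at $c$, respectively. Their Wronskian $y'\tilde y-y\tilde y'$ equals $\Delta$. For $\rho^2=y\tilde y/\Delta$, the square vanishes and the bracket equals $1+\log\Delta+\log\rho(0)+\log\rho(c)$.
\end{proof}

The comparison function is
\[
F(\kappa,\eta)=\int_0^1\frac{dt}{\sqrt{\kappa+3\eta t^2}}=\frac1{\sqrt{3\eta}}\arsinh\sqrt{\frac{3\eta}\kappa}.
\]
It arises from a single atom of mass $\mu_1$ on a circle of length $L$. In that case $2\cosh\Theta=2+L\mu_1$, so
\begin{equation}\label{oneatom}
\Theta=L\,F\big(L/\mu_1,\,L^2/12\big).
\end{equation}
The function $F$ is convex and homogeneous of degree $-1/2$. Fix $\kappa,\eta>0$, and put
\[
a_1=-\partial_\kappa F,\qquad a_2=-\partial_\eta F,\qquad a_0=F+a_1\kappa+a_2\eta=\tfrac32F,
\]
all evaluated at $(\kappa,\eta)$. Then
\begin{equation}\label{tangent}
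F(\tilde\kappa,\tilde\eta)+a_1\tilde\kappa+a_2\tilde\eta\ge a_0\quad\text{for all }\tilde\kappa,\tilde\eta>0,\qquad 0<a_2<a_1 .
\end{equation}
The last inequality holds because $a_1-a_2=\frac12\int_0^1(1-3t^2)(\kappa+3\eta t^2)^{-3/2}dt$. Both factors in this integrand are strictly decreasing, and the first has integral zero.

A \emph{configuration} of length $L>0$ is a pair $(\rho,u)$. Here $\rho\in H^1$ is positive, and $u$ has slope $-1$ apart from finitely many upward jumps, of sizes $\nu_i>0$ at points $s_i$. It is \emph{closed} if both functions live on a circle of length $L$. It is \emph{open} if they live on $[0,L]$ with $u(0-)=u(L+)=0$; jumps at the endpoints are allowed. In both cases $\sum\nu_i=L$. Define
\[
J(\rho,u)=\int_0^L\Big(\rho'^2+\frac1{4\rho^2}+a_2u^2-a_0\Big)ds+2\sqrt{a_1}\sum_i\nu_i\rho(s_i).
\]
With at most $m$ jumps, $\int u^2\ge L^3/(12m^2)$. Indeed, a gap of length $h$ contributes at least $h^3/12$, and the two end gaps of an open configuration can be joined into one. We will also use $\rho'^2+1/(4\rho^2)\ge|(\log\rho)'|$.

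\begin{lem}\label{lem:closed}
Every closed configuration has $J\ge0$.
\end{lem}

\begin{proof}
\textbf{\textit{Part 1.}} One jump.
Put $\mu_1=\sqrt{a_1}L/\rho(s_1)$. Then
\[
J=\mathcal E_\mu(\rho)+\frac{a_1L^2}{\mu_1}+a_2\int u^2-a_0L\ge0
\]
by Lemma~\ref{lem:erm}, \eqref{oneatom} and \eqref{tangent}. Take $\rho\equiv r$ and $u$ of mean zero, divide by $L$, and let $L\to0$. This gives
\[
U(r):=\frac1{4r^2}+2\sqrt{a_1}\,r-a_0\ge0\qquad\text{for all }r>0 .
\]

\noindent\textbf{\textit{Part 2.}} A minimal counterexample.
Suppose the lemma fails, and let $m\ge2$ be the least number of jumps for which $J<0$ is possible. Take a minimizing sequence among closed configurations of any length with at most $m$ jumps. Since $J\ge a_2L^3/(12m^2)-a_0L$, the lengths stay in a compact subset of $(0,\infty)$, and each nonnegative term of $J$ is bounded. Consequently $\min\rho$ is bounded above, $\max\rho$ is bounded away from zero, and $\log\rho$ has bounded oscillation.

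After rescaling to a common circle, a subsequence of the $\rho$ converges weakly in $H^1$ and uniformly to a positive function. The finitely many parameters describing $u$ also converge along a subsequence. By lower semicontinuity, a minimizer exists. Every minimizer has exactly $m$ jumps.

\noindent\textbf{\textit{Part 3.}} The shape of a minimizer.
Varying $\rho$ gives $\rho''=-1/(4\rho^3)$ between jumps, so $\rho$ is strictly concave there. At a jump of size $\nu$, write subscripts $\pm$ for one-sided limits. Lowering $\rho$ near the jump cannot reduce $J$, so
\begin{equation}\label{kink}
\rho'_+-\rho'_-\ge\sqrt{a_1}\,\nu .
\end{equation}

Next, stretch a short interval of length $h$ just to the right of the jump to length $h+\epsilon$. Rescale the argument of $\rho$ on it, keep the slope of $u$ equal to $-1$, and increase the jump by $\epsilon$. Both signs of $\epsilon$ are allowed. The derivative of $J$ at $\epsilon=0$ is
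\[
\frac1h\int\Big(\frac1{4\rho^2}-\rho'^2\Big)ds+a_2u_+^2-a_0+2\sqrt{a_1}\,\rho,
\]
where the integral is over the short interval and the last $\rho$ is the value at the jump. This derivative vanishes. Let $h\to0$, and argue in the same way on the left, to get
\begin{equation}\label{energy}
\rho_\pm'^2=U(\rho)+a_2u_\pm^2 .
\end{equation}
Since $U\ge0$ and $u_+-u_-=\nu$, this implies
\[
\big||\rho'_+|-|\rho'_-|\big|\le\sqrt{a_2}\,\nu<\sqrt{a_1}\,\nu .
\]
Comparison with \eqref{kink} shows that at every jump of every minimizer,
\begin{equation}\label{valley}
\rho'_-<0<\rho'_+ .
\end{equation}

\noindent\textbf{\textit{Part 4.}} Removing a loop.
Choose a jump at which $\rho$ is largest among all jumps. Place it at $0$ and call its size $\nu$. By \eqref{valley} and concavity, there are $t_\pm>0$ such that $\rho>\rho(0)$ on $(-t_-,0)\cup(0,t_+)$ and $\rho(-t_-)=\rho(t_+)=\rho(0)$. Neither open arc contains a jump.

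Suppose first that $\nu<\min(t_-,t_+)$. The function $t\mapsto\rho(t+\nu)-\rho(t)$ is negative at $-\nu$ and positive at $0$. It therefore vanishes at some $t\in(-\nu,0)$, and there $u(t+\nu)=u(t)$ as well. The arc $[t,t+\nu]$ closes into a configuration with one jump. Its complement closes into one with $m-1$ jumps. Both have $J\ge0$, and their values add up to the original $J<0$. This is a contradiction.

Otherwise, by reflection, we may assume $\nu\ge t_+$. Close the arc $(0,t_+)$ with a jump of size $t_+$. Close its complement, leaving a jump of size $\nu-t_+$ at the seam in addition to any jump at $t_+$. Again $J$ is additive, and the first piece has $J\ge0$. The second piece is therefore a minimizer, so it has exactly $m$ jumps. Hence $\nu>t_+$, and $t_+$ was not a jump. But then $\rho'(t_+)<0$, and the second piece violates \eqref{valley} at its seam.
\end{proof}

\begin{lem}\label{lem:open}
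Let $r_1>0$. For every open configuration with $\min\rho\le r_1$,
\[
\tilde J:=J-\log\rho(0)-\log\rho(L)\ \ge\ j_*:=\inf_{l\ge0,\ 0<r\le r_1}\Big\{2\sqrt{a_1}\,rl-2\log r+\frac{a_2l^3}{12}-a_0l\Big\}.
\]
\end{lem}

\begin{proof}
\textbf{\textit{Part 1.}} A minimal counterexample.
With at most $m$ jumps and $r=\min\rho$,
\begin{equation}\label{coerce}
\tilde J\ge2\sqrt{a_1}\,rL-2\log r+\frac{a_2L^3}{12m^2}-a_0L .
\end{equation}
This proves the claim for $m=1$. Suppose it fails, and let $m\ge2$ be least. Minimize $\tilde J$ over open configurations with at most $m$ jumps and $\min\rho\le r_1$.

The infimum is below $j_*\le-2\log r_1$. By \eqref{coerce}, along a minimizing sequence $L$ stays in a compact subset of $(0,\infty)$ and $\min\rho$ stays away from zero. Also $\rho\le r_1+(L\int\rho'^2)^{1/2}$, so the boundary terms grow only logarithmically in $\int\rho'^2$. That integral is therefore bounded. As before, a minimizer exists, and every minimizer has exactly $m$ jumps.

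\noindent\textbf{\textit{Part 2.}} Its shape.
Mark one point where $\rho$ is minimal, choosing a jump if possible. Call the marked point and the jumps \emph{nodes}. Variations that do not raise $\rho$ at the marked point respect the constraint. Thus $\rho$ is strictly concave on every interval free of nodes, and \eqref{kink}--\eqref{valley} hold at each interior jump. If $0$ is not a node, the natural boundary condition is $\rho'(0)=-1/(2\rho(0))$. In that case $\rho$ decreases strictly up to the first node.

If there is a jump of size $\nu$ at $0$, we still have $\rho'_+>0$ there. Indeed, lowering $\rho$ gives $\rho_+'\ge\sqrt{a_1}\,\nu-1/(2\rho)$. We may also extend the configuration to $[-\epsilon,0]$ by $\rho(s)^2=\rho(0)^2-s$, increasing the jump by $\epsilon$. This changes $\tilde J$ by $(2\sqrt{a_1}\rho-a_0)\epsilon+o(\epsilon)$, so $U(\rho)\ge1/(4\rho^2)$. The right-sided version of \eqref{energy} now gives $|\rho'_+|\ge1/(2\rho)$, and hence $\rho'_+>0$. The right endpoint is symmetric.

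\noindent\textbf{\textit{Part 3.}} Removing a piece.
Choose a jump at which $\rho$ is largest among all jumps, at position $s$ and of size $\nu$. On each side that contains another node, $t_\pm$ is defined as in Lemma~\ref{lem:closed}. By reflection, assume that there is another jump to the right. Every piece removed below has $\rho\ge\rho(s)$, so its removal preserves the constraint.

Suppose $\nu\ge t_+$, or that $t_-$ is defined and $\nu\ge t_-$. Then the second cut in Part 4 of Lemma~\ref{lem:closed} gives the same contradiction. Here we use that a marked point which is not a jump lies strictly below all jumps, so it cannot be the end of the removed arc.

Otherwise, consider $\phi(t)=\rho(t+\nu)-\rho(t)$ for $\max(0,s-\nu)\le t\le s$. We have $\phi(s)>0$. If $s\ge\nu$, then $\phi(s-\nu)<0$, either because $\nu<t_-$ or because $\rho$ decreases on $[0,s]$. Whenever $\phi$ is negative at the left end of its domain, it has an interior zero. We can then remove a closed loop with one jump. What remains is a counterexample with $m-1$ jumps, which is impossible.

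The remaining case is $s<\nu$ and $\rho(\nu)\ge\rho(0)$. Here $u(\nu)=0$, so $[0,\nu]$ and $[\nu,L]$ are open configurations. Join the first to its mirror image $(\rho(-\cdot),-u(-\cdot))$. The result is closed, so the first piece has $J\ge0$ by Lemma~\ref{lem:closed}. The second piece then has $m-1$ jumps and a value of $\tilde J$ no larger than the original. This is again impossible.
\end{proof}

The quantities in \eqref{b} have the expansions
\[
\Lambda=\sum_{j\ge0}\frac{\tanh^{2j}\tau}{2j+1},\qquad H=\sum_{j\ge0}\frac{\tanh^{2j}\tau}{2j+3}.
\]
It follows that
\begin{equation}\label{series}
H-\tfrac13\ge\tfrac12(\Lambda-1)\ge0,\qquad \Lambda-H\ge\tfrac23 .
\end{equation}

\begin{lem}\label{lem:det}
Let $(\mu,\nu)$ have parameters $(\kappa,\eta)$. Put $\ell=2\sqrt{\kappa+3\eta}$ and $\tau=\arsinh\sqrt{3\eta/\kappa}$.
\begin{enumerate}[(a)]
\item On the circle, $\Theta(\mu)\ge cF(\kappa,\eta)$.
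\item On the interval, if $c\ge3\ell/2$, then $\log\Delta(\mu)\ge cF(\kappa,\eta)+\log(\ell/\kappa)-2b(\tau)$.
\end{enumerate}
\end{lem}

\begin{proof}
For every $\rho$, the definition of $a_0$ gives
\begin{equation}\label{split}
\mathcal E_\mu(\rho)-cF(\kappa,\eta)=J(\rho,u_\nu)+\sum_i\mu_i\Big(\rho(s_i)-\sqrt{a_1}\,\frac{\nu_i}{\mu_i}\Big)^2 .
\end{equation}
Part (a) follows from Lemmas~\ref{lem:erm} and~\ref{lem:closed}.

For (b), take $\rho$ from Lemma~\ref{lem:erm} and put $r_1=\min\rho$. By Cauchy--Schwarz, the last sum in \eqref{split} is at least
\[
\frac1{c\kappa}\Big(\sum_i\nu_i\rho(s_i)-\sqrt{a_1}\,c\kappa\Big)^2\ge\frac c\kappa\big(r-\sqrt{a_1}\,\kappa\big)_+^2\qquad\text{for every }r\le r_1 .
\]
Direct calculation gives $a_1=1/(\kappa\ell)$, $a_2\ell^3/12=H$ and $a_0\ell=3\Lambda$. Apply Lemma~\ref{lem:open} and substitute $r=\sqrt{a_1}\,\kappa t$ and $l=\ell x$. Since $c/\ell\ge3/2$,
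\[
1+\log\Delta-cF\ge\log\frac\ell\kappa+\inf_{x\ge0,\ t>0}\Big\{2tx-2\log t+\frac32(t-1)_+^2+Hx^3-3\Lambda x\Big\}.
\]

For $x\ge1$ we have $2tx-2\log t\ge2+2\log x$. The expression in braces is then at least $1-2b(\tau)$.

For $x<1$, the inequality $\log t\le t-1$ shows that the first three terms in braces sum to at least $2x-\frac23(1-x)^2$. Put $\psi(x)=2x+Hx^3-3\Lambda x$. By \eqref{series},
\[
\psi(x)-\psi(1)=(3\Lambda-3H-2)(1-x)+H(1-x)^2(2+x)\ge\tfrac23(1-x)^2 .
\]
The expression in braces is thus at least $\psi(1)\ge1-2b(\tau)$. This proves (b).
\end{proof}

\end{document}
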